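# Min-Sup Duality for the Supremum of Convex Functions under Bounded Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(P)$ be the problem of minimizing the supremum of an arbitrary family of lower semicontinuous proper convex functions over a closed convex subset $C$ of a locally convex space. Let $(D)$ be its modified Lagrangian dual, with $\sup(D)<+\infty$. Goberna, López and Volle obtained $\min(P)=\sup(D)$ from a local compactness condition and a recession condition. We obtain it from three conditions which together are strictly weaker. When imposed at every level, they make the min-sup property persist after each function is altered by a bounded amount. We prove that they are also necessary for this persistence if $C$ is weakly complete (for instance, in finite dimensions), or if the space is metrizable and the functions are real-valued and continuous. Explicit criteria follow in $\mathbb R^n$ and, for countably many such functions, in Fréchet spaces.

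**Key words:** *convex infinite programming, converse strong duality, bounded perturbations*

**Mathematics Subject Classification:** *90C25; 90C48, 46N10*

## 1 Introduction

Minimax theorems on unbounded sets usually combine a form of compactness with a restriction on the directions of recession. We study how far both requirements can be relaxed for the supremum of a family of convex functions.

Let $X$ be a real separated locally convex space, and let $\Gamma(X)$ be the class of lower semicontinuous (lsc) proper convex functions on $X$. Fix a non-empty closed convex set $C\subset X$, with indicator $\mathrm i_C$, and a non-empty family $(h_t)_{t\in T}\subset\Gamma(X)$. We write $\mathbb R_+^{(T)}$ for the cone of finitely supported maps $\lambda:T\to\mathbb R_+$, and $S_T$ for the set of those with sum $1$. With
$$L_\lambda:=\mathrm i_C+\sum_{t\in\operatorname{supp}\lambda}\lambda_th_t ,$$
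the primal problem and the modified Lagrangian dual of [10] are
$$(P)\quad \inf_{x\in C}\ \sup_{t\in T}h_t(x),\qquad\qquad (D)\quad \sup_{\xi\in S_T}\ \inf_X L_\xi .$$
One always has $\sup(D)\le\inf(P)$. The family has the *min-sup property* if either $\inf(P)=\sup(D)=+\infty$ or $\min(P)=\sup(D)\in\mathbb R$. Recession cones and recession functions carry the subscript $\infty$, and $S(P)$ is the optimal set of $(P)$.

**Theorem 1.1** (Goberna, López and Volle [10, Theorem 2.4]). *Suppose that*
$$L_{\bar\lambda}\text{ has weakly locally compact sublevel sets for some }\bar\lambda\in\mathbb R_+^{(T)},\tag{1.1}$$
$$C_\infty\cap\bigcap_{t\in T}[(h_t)_\infty\le0]\text{ is a linear subspace.}\tag{1.2}$$
*Then the min-sup property holds. When $\sup(D)<+\infty$, the set $S(P)$ is a weakly compact convex set plus a finite-dimensional subspace.*

This theorem builds on [8, 9]. The closest later result is that of Dinh, Goberna, López and Volle [4, Theorem 3.1] for constrained programs. It keeps the recession condition and replaces (1.1) by the quasicontinuity of a dual marginal function. For $C=X=\mathbb R^n$, Rockafellar [17, Theorem 21.4] allows finitely many affine functions to decrease along the common directions of recession. Hantoute, Kruger and López [12] instead enlarge the dual problem and assume Slater's condition. In the converse direction, weak compactness has been deduced from minimax equalities [18] and from attainment under linear perturbations [15].

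Call $(k_t)_{t\in T}\subset\Gamma(X)$ a *bounded perturbation* of $(h_t)_{t\in T}$ if there are real numbers $c_t$, with no uniformity in $t$, such that
$$h_t-c_t\le k_t\le h_t+c_t\quad\text{on }C,\qquad t\in T.$$
The min-sup property is *persistent* if every bounded perturbation has it. When $C$ meets each $\operatorname{dom}h_t$, these perturbations leave (1.1) and (1.2) unchanged, so Theorem 1.1 is in fact a sufficient condition for persistence. Persistence is stronger than the min-sup property itself.

**Example 1.2.** Let $X=C=\mathbb R$ and $T=\{1\}$. The function $\max\{x,0\}$ has a minimizer, whereas its bounded perturbation $\log(1+e^x)$ has none.

Section 2 proves the min-sup property under hypotheses which allow both (1.1) and (1.2) to fail (Theorem 2.3). This covers the duality assertion of Theorem 1.1 and the analogue for $(P)$ of the criterion of [4]. Section 3 contains the main result, Theorem 3.4. Assuming $\sup(D)<+\infty$, it shows that the same hypotheses, taken at every level, characterize persistence in three settings, among them weakly complete sets $C$ and continuous data on metrizable spaces. In these settings, no weaker sufficient condition can be invariant under bounded perturbations. Two of the three hypotheses are shown to be necessary in every locally convex space. Section 4 gives explicit criteria and examples.

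## 2 The Min-Sup Property

From now on we assume that
$$v:=\sup(D)<+\infty,\tag{2.1}$$
so that every $L_\lambda$ belongs to $\Gamma(X)$. Nothing is lost by this. If no bounded perturbation satisfies (2.1), persistence is trivial. Otherwise we may start from one that does.

Put $f_t:=\mathrm i_C+h_t$ and $A_t:=\operatorname{dom}f_t^*$. Then
$$f_t(x)=\sup_{a\in A_t}\{\langle a,x\rangle-f_t^*(a)\}.\tag{2.2}$$
The set of *essential* indices is
$$T_*:=\bigcup\{\operatorname{supp}\lambda:\ \lambda\in\mathbb R_+^{(T)},\ \inf_XL_\lambda>-\infty\}.$$
Isolating such indices is in the spirit of the reductions in [1, 3]. For $S\subset T$, consider the convex cone
$$K_S:=\bigcup\{\operatorname{dom}L_\lambda^*:\ \lambda\in\mathbb R_+^{(T)},\ \operatorname{supp}\lambda\subset S\}.$$
The support function of $\operatorname{dom}L_\lambda^*$ is $(L_\lambda)_\infty=\mathrm i_{C_\infty}+\sum_{t\in\operatorname{supp}\lambda}\lambda_t(h_t)_\infty$. Hence the negative polar of $K_S$ is
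$$K_S^-=C_\infty\cap\bigcap_{t\in S}[(h_t)_\infty\le 0].\tag{2.3}$$
We write
$$A:=\bigcup_{t\in T_*}A_t,\qquad K:=K_{T_*},\qquad V:=K^-.$$
Thus $A\subset K$, and $V=A^-$ when $T_*\neq\emptyset$.

For a *level* $u\in\mathbb R^T$, let
$$C_u:=\{x\in C:\ h_t(x)\le u_t\ \ \forall t\in T_*\}.$$
A *$u$-net* is a net $(x_i)$ in $C$ with $\limsup_i h_t(x_i)\le u_t$ for all $t\in T_*$. A net is *tame* if it is a $u$-net for some $u$. Our hypotheses are the following.

- **(H1)** $T_*\ne\emptyset$ and $-A\subset K$.
- **(H2$_u$)** If $(x_i)$ is a $u$-net and $\langle a,x_i\rangle$ converges in $\mathbb R$ for each $a\in A$, then some $x\in X$ satisfies $\langle a,x\rangle\le\lim_i\langle a,x_i\rangle$ for all $a\in A$.
- **(H3$_u$)** For each $p\in C_u$ there is $d\in V$ such that $h_t(p+d)\le u_t$ for all $t\notin T_*$.

Condition (H1) takes the place of (1.2). It implies that $V=A^\perp$ is a closed subspace, along which $f_t$ is constant for $t\in T_*$. Condition (H2$_u$) is a completeness requirement replacing (1.1). Condition (H3$_u$) is void when $T_*=T$.

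We shall use the theorem of the alternative of [7]: if finitely many real-valued convex functions on a non-empty convex set are nowhere simultaneously negative, then some convex combination of them is non-negative on that set.

**Lemma 2.1.** *If $T_*\neq\emptyset$, then $v\in\mathbb R$, and $\inf_X\max_{t\in F}f_t\le v$ for every non-empty finite $F\subset T_*$.*

*Proof.* Averaging multipliers, we find $\mu\in S_T$ such that $L_\mu$ is bounded below and $F\subset\operatorname{supp}\mu\subset T_*$. In particular $v\in\mathbb R$. The set $M_F:=\bigcap_{t\in F}\operatorname{dom}f_t$ is non-empty by (2.1).

Let $r$ be a real number with $r\le\inf_X\max_{t\in F}f_t$. The theorem of the alternative gives $\xi\in S_T$, supported in $F$, with $L_\xi\ge r$ on $M_F$. For $0<\varepsilon<1$, the function $L_{(1-\varepsilon)\xi+\varepsilon\mu}$ equals $+\infty$ outside $M_F$. Hence $v\ge(1-\varepsilon)r+\varepsilon\inf_XL_\mu$, and letting $\varepsilon\downarrow0$ gives $v\ge r$. $\square$

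**Lemma 2.2.** *Let $T_*\ne\emptyset$ and $a\in X^*$.*

*(i) If $a\in K$, then $\limsup_i\langle a,x_i\rangle<+\infty$ for every tame net.*

*(ii) If $a\notin K$, then $\langle a,x_i\rangle\to+\infty$ along some tame net. This net can be taken to be a sequence when $T_*$ is countable.*

*Proof.* Assertion (i) follows from $a\le L_\lambda+L_\lambda^*(a)$.

For (ii), let $F$, $M_F$ and $\mu$ be as in the preceding proof. Suppose that $a\le m$ on $Q_F:=\bigcap_{t\in F}[f_t\le v+1]$ for some real $m$. The theorem of the alternative gives non-negative numbers $\alpha$ and $\lambda_t$, not all zero, such that
$$\alpha(m-a)+\sum_{t\in F}\lambda_t(f_t-v-1)\ge0\quad\text{on }M_F.$$
Lemma 2.1 forces $\alpha>0$. Then $L_{\mu+\lambda/\alpha}-a$ is bounded below on $X$, so that $a\in K$.

Consequently, if $a\notin K$, we can choose $x_{F,n}\in Q_F$ with $\langle a,x_{F,n}\rangle\ge n$. These points form the required net. In the countable case, let $F=F_n$ increase to $T_*$. $\square$

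**Theorem 2.3.** *Assume (2.1) and (H1). If (H2$_u$) and (H3$_u$) hold at the constant level $u\equiv v$, then*
$$\min(P)=\sup(D)\in\mathbb R\qquad\text{and}\qquad S(P)+V=C_u .$$

*Proof.* Lemma 2.1 provides points $x_{F,n}$ with $f_t(x_{F,n})\le v+1/n$ for $t\in F$. They form a $u$-net. Let $(x_i)$ be a universal subnet. By (H1) and Lemma 2.2(i), $\langle a,x_i\rangle$ has a finite limit for each $a\in A$. Let $x$ be given by (H2$_u$). For $t\in T_*$ and $a\in A_t$,
$$\langle a,x\rangle-f_t^*(a)\le\lim_i\langle a,x_i\rangle-f_t^*(a)\le\limsup_if_t(x_i)\le v.$$
By (2.2), $x\in C_u$, so this set is non-empty.

Given any $p\in C_u$, take $d\in V$ as in (H3$_u$). Then $f_t(p+d)\le v$ for all $t\in T$. Weak duality shows that $p+d\in S(P)$ and $\min(P)=v$. Since $V$ is a subspace, we also get $C_u\subset S(P)+V$. The reverse inclusion follows from $S(P)\subset C_u=C_u+V$. $\square$

**Remark 2.4.** Let $\operatorname{cone}A$ be the convex cone generated by $A$. The equality
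$$K=\operatorname{cone}A\tag{2.4}$$
holds if $T_*\neq\emptyset$ and any finitely many of the $h_t$, $t\in T_*$, are finite and continuous at a common point of $C$. Indeed, for $\lambda\neq0$ supported in $T_*$, the Moreau–Rockafellar formula [19, Theorem 2.8.7] gives
$$\operatorname{dom}L_\lambda^*=\operatorname{dom}\mathrm i_C^*+\sum_t\lambda_t\operatorname{dom}h_t^*\subset\sum_t\lambda_tA_t.$$
For $\lambda=0$, note that $\operatorname{dom}\mathrm i_C^*\subset\operatorname{dom}L_\mu^*$ whenever $L_\mu$ is bounded below.

Under (H1) and (2.4), $K$ is a subspace, and the inequalities in (H2$_u$) become equalities on $K$. Applying (H2$_u$) to universal nets then shows that $C_u$ is $\sigma(X,K)$-compact.

We now compare Theorem 2.3 with the earlier criteria. Give $X^*$ the Mackey topology. A convex function $\psi$ on $X^*$ is *quasicontinuous* if the affine hull of $\operatorname{dom}\psi$ is closed and of finite codimension, the relative interior of $\operatorname{dom}\psi$ is non-empty, and the restriction of $\psi$ to it is continuous. Under (1.1), $L_{\bar\lambda}^*$ is quasicontinuous [13, Proposition 5.4]. Transcribed to $(P)$, the hypothesis of [4] is the quasicontinuity of $\varphi:=\inf_{\xi\in S_T}L_\xi^*$, which is convex by [10, Lemma 3.1]. The next lemma is a variant of [14, Theorem III.3].

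**Lemma 2.5.** *Let $S\subset T$, and let $\psi$ be a quasicontinuous convex function with $\operatorname{dom}\psi\subset K_S$. If $K_S^-$ is a subspace, then so is $K_S$. In that case, every linear form $\ell$ on $K_S$ satisfying $\ell\le\psi+c$ for some real $c$ is given by a point of $X$.*

*Proof.* The subspace $N$ parallel to the affine hull of $\operatorname{dom}\psi$ is closed and of finite codimension. Therefore $\operatorname{span}K_S\supset N$ is closed. By the bipolar theorem the closure of $K_S$ is a subspace, so it equals $\operatorname{span}K_S$. The convex hull of $\operatorname{dom}\psi$ and finitely many suitable points of $K_S$ has interior points in $\operatorname{span}K_S$. A dense convex set with interior points is the whole space, whence $K_S=\operatorname{span}K_S$.

The form $\ell$ is bounded above on a non-empty relatively open subset of a translate of $N$, so it is continuous on $N$. Any linear extension of $\ell$ to $X^*$ is then Mackey continuous, that is, an element of $X$. $\square$

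**Corollary 2.6.** *Assume (2.1) and (1.2). If (1.1) holds, or if $\varphi$ is quasicontinuous, then $T_*=T$ and the hypotheses of Theorem 2.3 are satisfied.*

*Proof.* Apply Lemma 2.5 with $S=T$, and with $\psi=L_{\bar\lambda}^*$ or $\psi=\varphi$. By (2.3), $K_T$ is a subspace. Given $t\in T$ and $a\in A_t$, we thus have $-a\in\operatorname{dom}L_\lambda^*$ for some $\lambda$. Then $L_\lambda+f_t$ is bounded below, so $t\in T_*$. This proves $T_*=T$, (H1) and (H3$_u$).

Let $u\equiv v$. By Lemma 2.2(i), a universal subnet of a $u$-net converges pointwise on $K$ to a linear form $\ell$. It satisfies $\ell\le L_\lambda^*+v\sum_t\lambda_t$ on $K$ for every $\lambda$. Hence $\ell\le\psi+c$ for some $c$, and Lemma 2.5 gives (H2$_u$). $\square$

## 3 Persistence under Bounded Perturbations

To prove necessity we need perturbations whose optimal solutions are forced into a prescribed position. No function may be added to the family, and each one may move only by a bounded amount. Whenever we specify $k_t$ only for $t\in T_*$, we keep $k_t=h_t$ for the other indices. Bounded perturbations do not change $T_*$, $A_t$, $K$, $V$ or the class of tame nets.

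**Lemma 3.1.** *Assume persistence. Let $(k_t)$ be a bounded perturbation and $(y_i)$ a net in $C$ with $\limsup_ik_t(y_i)\le0$ for all $t\in T_*$. Then some $x\in C$ satisfies $k_t(x)\le0$ for all $t\in T$.*

*Proof.* The infimum of a perturbed Lagrangian is $-\infty$ if its multiplier is not supported in $T_*$, and is at most $0$ otherwise. So the perturbed dual value is at most $0$, and the min-sup property yields $x$. $\square$

The following device will be used twice. Fix a well-ordering of $T_*$. Given multipliers $\lambda^t$ with $t\in\operatorname{supp}\lambda^t\subset T_*$ for each $t\in T_*$, put
$$\tau(s):=\min\{t\in T_*:\ s\in\operatorname{supp}\lambda^t\}.\tag{3.1}$$
Then $s\in\operatorname{supp}\lambda^{\tau(s)}$, and $\tau(s)\le t$ whenever $s\in\operatorname{supp}\lambda^t$.

**Lemma 3.2.** *Let $T_*\neq\emptyset$ and $p\in\bigcap_{t\in T_*}\operatorname{dom}f_t$. There is a bounded perturbation with $k_t(p)=0$ for all $t\in T_*$, such that*
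$$k_t(x)\le0\ \ \forall t\in T_*\quad\Longrightarrow\quad x\in p+V\ \text{ and }\ k_t(x)=0\ \ \forall t\in T_*.\tag{3.2}$$

*Proof.* All indices in this proof belong to $T_*$. Let $g_s(y):=f_s(p+y)-f_s(p)$. For each $t$ choose $\lambda^t$, with $t\in\operatorname{supp}\lambda^t\subset T_*$, and $m_t\ge0$ such that
$$\sum_{s\in\operatorname{supp}\lambda^t}\lambda^t_sg_s\ge-m_t\quad\text{on }X.\tag{3.3}$$
With $\tau$ as in (3.1), set $c_s:=(m_{\tau(s)}+1)/\lambda_s^{\tau(s)}$.

The function
$$G_s(y,\sigma):=\sup_{a\in A_s}\{\langle a,y\rangle-\sigma g_s^*(a)\}$$
is convex and lsc on $X\times[0,1]$. It equals $\sigma g_s(y/\sigma)$ for $\sigma>0$, and $(f_s)_\infty(y)$ for $\sigma=0$. Since $g_s(0)=0$, we have $g_s^*\ge0$, and hence $G_s(y,\sigma)\ge g_s(y)$. Define
$$k_s(p+y):=\min_{0\le\sigma\le1}\{G_s(y,\sigma)+c_s\sigma\}.$$
This function is convex, and it is lsc because $[0,1]$ is compact. Moreover, $k_s(p)=0$ and $g_s(y)\le k_s(p+y)\le g_s(y)+c_s$. We thus have a bounded perturbation.

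Suppose that $k_s(p+d)\le0$ for all $s$, and let $\sigma_s$ attain the minimum defining $k_s(p+d)$. If $\sigma_s>0$, then $g_s(d/\sigma_s)\le-c_s$. If $\sigma_s=0$, then $(f_s)_\infty(d)\le0$. In both cases,
$$g_s(\theta d)\le0\quad\text{whenever }\theta\ge0\text{ and }\theta\sigma_s\le1.$$

We claim that every $\sigma_s$ vanishes. If not, let $t:=\min\{\tau(s):\sigma_s>0\}$, and let $r$ maximize $\sigma_s$ over $s\in\operatorname{supp}\lambda^t$. Then $\sigma_r>0$ and $\tau(r)\le t$, so $\tau(r)=t$. It follows that
$$\sum_{s\in\operatorname{supp}\lambda^t}\lambda_s^tg_s(d/\sigma_r)\le-\lambda_r^tc_r=-m_t-1,$$
contrary to (3.3).

Therefore $(f_s)_\infty(d)=k_s(p+d)\le0$ for all $s$, and $d\in V$. Finally, (3.3) implies $\sum_s\lambda_s^t(f_s)_\infty(d)\ge0$. As $\lambda_t^t>0$, we obtain $k_t(p+d)=0$ for every $t$. $\square$

The second construction deals with limits which are not yet known to belong to $X$. A *$u$-limit* is a function $\ell:K\to\mathbb R$ of the form $\ell(a)=\lim_i\langle a,x_i\rangle$, where $(x_i)$ is a net in $C$ that, for each $t\in T_*$, eventually satisfies $f_t(x_i)\le u_t$.

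We recall Fan's minimax theorem [6]. If $Q$ and $B$ are non-empty convex sets, $B$ is compact, and $\Phi:Q\times B\to\mathbb R$ is convex in the first variable and concave and upper semicontinuous in the second, then $\inf_Q\max_B\Phi=\max_B\inf_Q\Phi$.

**Lemma 3.3.** *Assume persistence, and let $\ell$ be a $u$-limit. For $t\in T_*$ and $m=0,1,\dots$, let $B_{t,m}\subset A_t$ be a non-empty $w^*$-compact convex set on which $f_t^*$ is bounded above and $\ell$ is $w^*$-lsc. Let $b_t\in B_{t,0}$. Then there is $x\in C_u$ such that, for every $t\in T_*$:*

*(i) $\langle a,x\rangle\le\ell(a)$ for all $a\in B_{t,0}$;*

*(ii) if $\langle b_t,x\rangle=\ell(b_t)$, then $\langle a,x\rangle\le\ell(a)$ for all $a\in\bigcup_mB_{t,m}$.*

*Proof.* Since $\ell$ is bounded below on $B_{t,m}$, there is $N_{t,m}\ge1+|u_t|$ such that
$$\langle a,\cdot\rangle-\ell(a)\le f_t+N_{t,m},\qquad a\in B_{t,m}.\tag{3.4}$$
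For $m\geq1$ put $\varepsilon_{t,m}:=1/(mN_{t,m})$, and define
$$\widetilde B_t:=B_{t,0}\cup\bigcup_{m\ge1}\big((1-\varepsilon_{t,m})b_t+\varepsilon_{t,m}B_{t,m}\big),$$
$$k_t:=\max\Big\{f_t-u_t,\ \sup_{a\in\widetilde B_t}\big(\langle a,\cdot\rangle-\ell(a)\big)\Big\}.$$
By (3.4), the inner supremum is at most $f_t+N_{t,0}+1$. So $(k_t)$ is a bounded perturbation. Any $x$ with $k_t(x)\le0$ for all $t\in T_*$ has the stated properties, and it suffices to check the hypothesis of Lemma 3.1.

Fix a non-empty finite $F\subset T_*$ and $n\ge1$. List the sets $B_{t,m}$ with $t\in F$ and $m\le n$ as $B^1,\dots,B^q$. Their convex hull $B$ is $w^*$-compact. The function $(\theta,a^1,\dots,a^q)\mapsto\sum_j\theta_j\ell(a^j)$ is lsc on the product of the unit simplex with $\prod_jB^j$. Its sublevel sets are compact and map continuously onto those of $\ell|_B$. Hence $\ell$ is $w^*$-lsc on $B$.

The net defining $\ell$ eventually lies in $Q:=\bigcap_{t\in F}[f_t\le u_t]$. By the minimax theorem,
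$$\inf_{y\in Q}\max_{a\in B}\{\langle a,y\rangle-\ell(a)\}=\max_{a\in B}\inf_{y\in Q}\{\langle a,y\rangle-\ell(a)\}\le0.$$
Choose $y=y_{F,n}\in Q$ with $\langle a,y\rangle-\ell(a)\le1/n$ for all $a\in B$. For $t\in F$, $m>n$ and $a\in B_{t,m}$, inequality (3.4) gives
$$(1-\varepsilon_{t,m})\big(\langle b_t,y\rangle-\ell(b_t)\big)+\varepsilon_{t,m}\big(\langle a,y\rangle-\ell(a)\big)\le\frac1n+\frac{u_t+N_{t,m}}{mN_{t,m}}\le\frac3n.$$
Thus $k_t(y_{F,n})\le3/n$ for $t\in F$, and Lemma 3.1 applies to the net $(y_{F,n})$. $\square$

We come to the main result.

**Theorem 3.4.** *Assume $\sup(D)<+\infty$, and consider the statements:*

*(i) Every bounded perturbation of $(h_t)_{t\in T}$ has the min-sup property.*

*(ii) Condition (H1) holds, and (H2$_u$) and (H3$_u$) hold for every $u\in\mathbb R^T$.*

*Then (ii) implies (i), and (i) implies (H1) and all the conditions (H3$_u$). Moreover, (i) and (ii) are equivalent in each of the following cases:*

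*(a) $C$ is weakly complete, as happens when $X$ is finite-dimensional or a product of lines.*

*(b) Condition (1.1) holds with $\operatorname{supp}\bar\lambda\subset T_*$.*

*(c) $X$ is metrizable, and either (2.4) holds or any finitely many of the $h_t$, $t\in T_*$, are finite and continuous at a common point of $C$.*

*Proof.* Statement (ii) is invariant under bounded perturbations, because the constants $c_t$ can be absorbed into the arbitrary level $u$. A perturbation with dual value $+\infty$ has the min-sup property, and Theorem 2.3 applies to all the others. So (ii) implies (i).

Assume (i) for the rest of the proof. Then $T_*\neq\emptyset$ and $S(P)\neq\emptyset$.

*Proof of (H3$_u$).* Let $p\in C_u$. Take $k_t$ from Lemma 3.2 for $t\in T_*$, and $k_t:=f_t-u_t$ otherwise. Lemma 3.1, applied to the constant net $p$, gives $x$ with $k_t(x)\le0$ for all $t\in T$. By (3.2), $d:=x-p$ belongs to $V$, as required.

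*Proof of (H1).* Let $t\in T_*$ and $a\in A_t$, and suppose that $-a\notin K$. Fix $p\in S(P)$ and the functions $k_s$ of Lemma 3.2. By Lemma 2.2(ii), there is a tame net with $\langle a,x_i-p\rangle\to-\infty$. We may assume that $\langle a,x_i-p\rangle\le-1$ for all $i$. Put
$$\varepsilon_i:=|\langle a,x_i-p\rangle|^{-1/2},\qquad y_i:=p+\varepsilon_i(x_i-p)\in C.$$
Then $\langle a,y_i\rangle\to-\infty$. By convexity $k_s(y_i)\le\varepsilon_ik_s(x_i)$, so $\limsup_ik_s(y_i)\le0$ for all $s\in T_*$.

Replace $k_t$ by $\tilde k_t:=\log(e^{k_t}+e^{a})\in\Gamma(X)$. This is still a bounded perturbation, because $a\le k_t+c$ for some real $c$. Also, $\limsup_i\tilde k_t(y_i)\le0$. Lemma 3.1 gives $x$ with $\tilde k_t(x)\le0$ and $k_s(x)\le0$ for all $s\in T_*\setminus\{t\}$. Then $k_t(x)<0$, which contradicts (3.2).

It remains to prove the conditions (H2$_u$). Let $(x_i)$ be a tame net along which each $a\in A$ has a finite limit $\ell(a)$. This limit exists and is linear on $\operatorname{span}A$.

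*Case (a).* Since $A_t+\operatorname{dom}\mathrm i_C^*\subset A_t$, we have $\operatorname{dom}\mathrm i_C^*\subset\operatorname{span}A$. Extend $\ell$ linearly to $X^*$. Then $\ell\le\mathrm i_C^*$. By separation, $\ell$ lies in the closure of $C$ in the weak completion of $X$, which is the algebraic dual of $X^*$. As $C$ is weakly complete, $\ell$ is a point of $C$.

*Case (b).* By (H1), $V$ is a subspace. Lemma 2.5, with $S=T_*$ and $\psi=L_{\bar\lambda}^*$, shows that $K$ is a subspace. Along a universal subnet, the limit $\ell$ is therefore finite on all of $K$. It satisfies $\ell\le L_{\bar\lambda}^*+c$ for some real $c$, so Lemma 2.5 represents it by a point of $X$.

*Case (c).* By Remark 2.4, $K=\operatorname{cone}A$ is a subspace. Choose $u$ with $u_t>\limsup_if_t(x_i)$ for $t\in T_*$, so that $\ell$ is a $u$-limit. We proceed in three steps.

*Step 1. For any $u$-limit $\ell'$, any $t\in T_*$ and any $a_0,a_1,\ldots\in A_t$, there is $z\in C_u$ with*
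$$\langle a_0,z\rangle=\ell'(a_0),\qquad\langle a_j,z\rangle\le\ell'(a_j)\quad(j\ge1).$$

Write $-a_0=\sum_s\mu_sa_s'$, with $\mu\in\mathbb R_+^{(T_*)}$ and $a_s'\in A_s$ for every $s\in T_*$. Apply Lemma 3.3 to $\ell'$ with the following choices. For the index $t$, take the segment $B_{t,0}=[a_0,a_t']$, the point $b_t=a_0$, and $B_{t,m}=\{a_m\}$ for $m\ge1$. For $s\neq t$, take $B_{s,m}=\{a_s'\}$ for all $m$. By Lemma 3.3(i), the resulting point $z$ makes $\langle\cdot,z\rangle-\ell'$ non-positive at $a_0$ and at each $a_s'$, hence also at $-a_0$. So this form vanishes at $a_0$, and Lemma 3.3(ii) gives the remaining inequalities.

*Step 2. For $t\in T_*$, the form $\ell$ is $w^*$-lsc on every $w^*$-compact set $B\subset A_t$.*

We adapt the classical double limit construction (see [11, 16]). If the claim fails, there are $a_0\in B$ and $\varepsilon>0$ such that, with $\alpha:=\ell(a_0)$, the point $a_0$ lies in the $w^*$-closure of
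$$B':=\{a\in B:\ \ell(a)\le\alpha-2\varepsilon\}.$$
Pick $a_1\in B'$. Given $a_1,\dots,a_n\in B'$, Step 1 provides $z_n\in C_u$ with
$$\langle a_0,z_n\rangle=\alpha,\qquad\langle a_j,z_n\rangle\le\alpha-2\varepsilon\quad(1\le j\le n).$$
Then choose $a_{n+1}\in B'$ with $\langle a_{n+1},z_j\rangle\ge\alpha-\varepsilon$ for $1\le j\le n$.

Let $\bar a\in B$ be a $w^*$-cluster point of $(a_j)$. It satisfies $\langle\bar a,z_n\rangle\ge\alpha-\varepsilon$ for all $n$. By Lemma 2.2(i) and $K=-K$, a universal subnet of $(z_n)$ defines a $u$-limit $\ell'$. We have $\ell'(\bar a)\ge\alpha-\varepsilon$, and $\ell'(a_j)\le\alpha-2\varepsilon$ for $j\geq1$. Step 1, applied to $\ell'$ and $\bar a,a_1,a_2,\dots$, gives $z$ with
$$\langle\bar a,z\rangle\ge\alpha-\varepsilon,\qquad\langle a_j,z\rangle\le\alpha-2\varepsilon\quad(j\ge1).$$
This is impossible, since $\bar a$ is a cluster point of $(a_j)$.

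*Step 3. Some $x\in X$ satisfies $\langle a,x\rangle\le\ell(a)$ for all $a\in A$.*

The sets $A_s$ are convex and $-A_t\subset\operatorname{cone}A$. Hence, for each $t\in T_*$, there are a multiplier $\lambda^t$ with $t\in\operatorname{supp}\lambda^t\subset T_*$ and points $a_s^t\in A_s$ such that
$$\sum_{s\in\operatorname{supp}\lambda^t}\lambda_s^ta_s^t=0.\tag{3.5}$$
Define $\tau$ by (3.1), and put $b_s:=a_s^{\tau(s)}$ and $B_{s,0}:=\{b_s\}$.

Let $(U_m)$ be a decreasing countable base of neighborhoods of $0$ in $X$. The sets $U_m^\circ\cap[f_s^*\le m]$ are convex and $w^*$-compact, and they increase to $A_s$. Let $B_{s,1},B_{s,2},\dots$ be the non-empty ones. By Step 2, Lemma 3.3 applies. Let $x$ be the point it provides, and set $\delta:=\langle\cdot,x\rangle-\ell$.

We show that $\delta\le0$ on $A_s$ by transfinite induction on $\tau(s)$. Suppose that this is known whenever $\tau(s)<t$. Then $\delta(a_s^t)\le0$ for each $s\in\operatorname{supp}\lambda^t$. Indeed, this follows from the induction hypothesis if $\tau(s)<t$, and from Lemma 3.3(i) if $\tau(s)=t$. By (3.5), all these numbers vanish. Thus $\delta(b_s)=0$ whenever $\tau(s)=t$, and Lemma 3.3(ii) gives $\delta\le0$ on $A_s$ for such $s$. This completes the induction and the proof. $\square$

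Metrizability cannot be omitted from case (c).

**Example 3.5.** Let $I$ be uncountable, and let $X\subset\mathbb R^I$ be the space of countably supported functions, with the topology of pointwise convergence. Take $C=X\cap[0,1]^I$, $T=\{1\}$ and $h_1=0$. Every sequence in $C$ lies in a compact subset of $C$. So every lsc function attains its infimum on $C$, and the min-sup property is persistent. However, $A=X^*$, and the characteristic functions of the finite subsets of $I$ converge pointwise to $1\notin X$. Hence (H2$_u$) fails for $u=0$.

We do not know whether metrizability alone suffices in case (c).

## 4 Explicit Criteria in Euclidean and Fréchet Spaces

For a continuous seminorm $q$ on $X$, let $E(q)$ be the set of indices $t\notin T_*$ that belong to the support of some $\lambda$ for which $L_\lambda+q$ is bounded below. The next lemma is modeled on Eidelheit's theorem on infinite systems of linear equations [5]. Its proof uses the usual Mittag-Leffler scheme of successive corrections.

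**Lemma 4.1.** *Let $X$ be a Fréchet space, and let the $h_t$ be real-valued and continuous. Suppose that $T_*\ne\emptyset$, $V$ is a subspace and $K=V^\perp$. Then (H3$_u$) holds for every $u$ if and only if*
$$E(q)\text{ is finite for every continuous seminorm }q.\tag{4.1}$$

*Proof.* Suppose that $E(q)$ contains distinct indices $t_1,t_2,\dots$. Choose $\lambda^n$ and $m_n$ with $\lambda^n_{t_n}>0$ and $L_{\lambda^n}+q\ge-m_n$. Fix $p\in C$ and put $u_t:=h_t(p)$ for $t\in T_*$. For $t\notin T_*$ choose $u_t\le0$, with each $u_{t_n}$ so negative that
$$\sum_{t\in T_*}\lambda_t^nu_t+\lambda_{t_n}^nu_{t_n}\le-m_n-n.$$
A point $x=p+d$ as in (H3$_u$) would satisfy $q(x)\ge n$ for every $n$. So (H3$_u$) fails.

Conversely, assume (4.1). Let $0=q_0\le q_1\le\cdots$ be seminorms defining the topology, and put $F_n:=E(q_n)$. Then $F_0=\emptyset$. The finite sets $F_n$ increase to $T\setminus T_*$, because each $h_t$ has a continuous affine minorant. Given $u$ and $p\in C_u$, we construct points $x_n\in p+V$, starting from $x_0=p$, such that
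$$q_n(x_{n+1}-x_n)<2^{-n},\qquad h_t(x_{n+1})<u_t\quad(t\in F_{n+1}).$$

If $x_{n+1}$ did not exist, the theorem of the alternative would give non-negative $\alpha$ and $\mu_t$, not all zero, with
$$\alpha\big(q_n(\cdot-x_n)-2^{-n}\big)+\sum_{t\in F_{n+1}}\mu_t(h_t-u_t)\ge0\quad\text{on }p+V.$$
Evaluation at $x_n$ shows that $\mu_s>0$ for some $s\in F_{n+1}\setminus F_n$. The continuous convex function $g:=\alpha q_n+\sum_t\mu_th_t$ is bounded below on $p+V$. By the Hahn–Banach theorem, it has an affine minorant with slope $a\in V^\perp$. Since $-a\in K$, some function $L_\lambda+g=L_{\lambda+\mu}+\alpha q_n$ is bounded below. Dividing by $\max\{1,\alpha\}$ shows that $s\in F_n$, a contradiction.

The sequence $(x_n)$ is Cauchy. Its limit lies in $p+V$ and satisfies $h_t\le u_t$ for all $t\notin T_*$. $\square$

In a Banach space, (4.1) simply says that $T\setminus T_*$ is finite.

**Corollary 4.2.** *Let $X=\mathbb R^n$ and $\sup(D)<+\infty$, with $T$ arbitrary. The min-sup property is persistent if and only if the following three conditions hold:*

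*(i) $T_*$ is non-empty and $T\setminus T_*$ is finite.*

*(ii) $V=C_\infty\cap\bigcap_{t\in T_*}[(h_t)_\infty\le0]$ is a subspace.*

*(iii) For all $p\in\bigcap_{t\in T_*}\operatorname{dom}f_t$ and $r\in\mathbb R$, some $d\in V$ satisfies $h_t(p+d)\le r$ for all $t\notin T_*$.*

*If the $h_t$ are real-valued, (iii) follows from (i) and (ii).*

*Proof.* Under persistence, Theorem 3.4 gives $T_*\neq\emptyset$, (ii), (iii) and every (H3$_u$). Suppose that $T\setminus T_*$ contains distinct indices $t_1,t_2,\dots$. Choose $u$ equal to $v$ on $T_*$, with $u_{t_j}<\inf_{\|x\|\le j}h_{t_j}(x)$ for all $j$. Since $C_u\supset S(P)\neq\emptyset$, condition (H3$_u$) fails. This contradiction proves (i).

Conversely, by (ii) the convex cone $K$ is dense in $V^\perp$, and therefore equal to it. This gives (H1). Condition (H2$_u$) is automatic, because every linear form on $\operatorname{span}A$ is given by a point of $\mathbb R^n$. Conditions (i) and (iii) give (H3$_u$), so Theorem 3.4 applies. The last assertion follows from Lemma 4.1. $\square$

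Corollary 4.2 accounts for both examples of [10]. In each of them $h_1(x)=e^{x_2}$ on $\mathbb R^2$ and $T_*=\{1\}$. In [10, Example 1.1], which has a duality gap, $V=\mathbb R\times\mathbb R_-$ is not a subspace. In [10, Example 2.6], where $C=\mathbb R\times\mathbb R_+$ and $h_2(x)=x_1$, condition (1.2) fails. There $V=\mathbb R\times\{0\}$, so the min-sup property is persistent.

**Corollary 4.3.** *Let $X$ be a Fréchet space, let $T$ be countable, and let the $h_t$ be real-valued and continuous. The min-sup property is persistent if and only if (4.1) holds and*
$$T_*\neq\emptyset,\quad V\text{ is a subspace},\quad\text{and every }C_u\text{ has weakly compact image in }X/V.\tag{4.2}$$

*Proof.* We can arrange (2.1) by subtracting $h_t(p)$ from $h_t$, for a fixed $p\in C$. This affects none of the statements. By Theorem 3.4(c) and Lemma 4.1, it suffices to prove two facts: (4.2) is equivalent to (H1) together with all the (H2$_u$), and (4.2) implies $K=V^\perp$.

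On either side of this equivalence, $T_*\ne\emptyset$, $V$ is a closed subspace and (2.4) holds. Let $\pi:X\to X/V$ be the quotient map. As the $h_t$ are real-valued, every tame sequence lies in some $C_u$. Since $K\subset V^\perp$, Lemma 2.2(ii) shows that
$$\text{if every }\pi(C_u)\text{ is bounded, then }K=V^\perp.\tag{4.3}$$

Assume (H1) and all the (H2$_u$), and let $C_u\neq\emptyset$. By Remark 2.4, the convex set $\pi(C_u)$ is compact for the separated topology $\sigma(X/V,K)$. So is its absolutely convex hull, which is therefore the unit ball of a Banach space. The inclusion of this space into the Fréchet space $X/V$ has closed graph, so $\pi(C_u)$ is bounded. By (4.3), $\sigma(X/V,K)$ is the weak topology, and (4.2) follows.

Conversely, assume (4.2). Then (4.3) gives $K=V^\perp$ and (H1). Consider a net as in (H2$_u$), with limit $\ell$ on $K=\operatorname{cone}A$, and fix $a\in K$. As $T_*$ is countable, we can select terms $z_n$ of the net such that $\langle a,z_n\rangle\to\ell(a)$ and $\limsup_nh_t(z_n)\le u_t$ for $t\in T_*$. This sequence lies in some $C_{u'}$, so it has a $\sigma(X,K)$-cluster point $z$. By (2.2), $z\in C_u$, and $\langle a,z\rangle=\ell(a)$.

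Thus $\ell(a)\le\max_{C_u}a$ for all $a\in K$. Since $\pi(C_u)$ is weakly compact and convex, separation in the algebraic dual of $K$ shows that $\ell$ is given by a point of $C_u$. This proves (H2$_u$). $\square$

We close with two families to which Theorem 1.1 does not apply.

**Example 4.4.** Let $X=C=c_0$, let $z^n\in c_0$ be arbitrary, and put
$$h_n(x):=\sum_{j\ge1}\big(n(x_j-z_j^n)\big)^{2j},\qquad n\ge1.$$
Convex series of this kind are classical (see [2]). Each $h_n$ is finite and lsc, hence continuous. It is also non-negative with bounded sublevel sets, so $T_*=T$ and $V=\{0\}$. For $x\in C_u$ and all $n,j$,
$$|x_j|\le|z_j^n|+\tfrac1n\max\{1,u_n\}^{1/(2j)}.$$
The coordinates therefore tend to zero uniformly on the closed bounded set $C_u$, which is thus compact. By Corollary 4.3, the min-sup property is persistent. Yet every $L_\lambda$ has a sublevel set containing a ball of the non-reflexive space $c_0$, so (1.1) fails.

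**Example 4.5.** Let $X=C$ be the Fréchet space of smooth functions on $[0,2]$. Given continuous functions $y_n$ on $[1,2]$, put, for $n\ge0$,
$$h_{2n}(x):=\max_{[1,2]}|x^{(n)}-y_n|,\qquad h_{2n+1}(x):=x^{(n)}(0)+x(1)^2.$$
By Borel's theorem, a smooth function supported in $[0,1/2]$ can have any prescribed sequence of derivatives at $0$. Hence $T_*$ consists of the even indices, $V=\{x:x=0\text{ on }[1,2]\}$, and every (H3$_u$) holds. Restriction identifies $X/V$ with the space of smooth functions on $[1,2]$. There the image of $C_u$ is closed and bounded, and so compact. Thus (4.2) holds. By the proof of Corollary 4.3 and Theorem 3.4, the min-sup property is persistent.

Both hypotheses of Theorem 1.1 fail here. The cone in (1.2) is $\{x\in V:x^{(n)}(0)\le0\ \forall n\}$, which is not a subspace. Moreover, every $L_\lambda$ is constant along the infinite-dimensional space of smooth functions supported in $[1/3,2/3]$, which rules out (1.1).

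## References

[1] R.A. Abrams, Projections of convex programs with unattained infima, *SIAM J. Control* 13 (1975) 706–718.

[2] J.M. Borwein, S. Fitzpatrick and J. Vanderwerff, Examples of convex functions and classifications of normed spaces, *J. Convex Anal.* 1 (1994) 61–73.

[3] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[4] N. Dinh, M.A. Goberna, M.A. López and M. Volle, Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality, arXiv:2106.09299 (2021).

[5] M. Eidelheit, Zur Theorie der Systeme linearer Gleichungen, *Studia Math.* 6 (1936) 139–148.

[6] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953) 42–47.

[7] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957) 617–622.

[8] M.A. Goberna, M.A. López and M. Volle, Primal attainment in convex infinite optimization duality, *J. Convex Anal.* 21 (2014) 1043–1064.

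[9] M.A. Goberna, M.A. López and M. Volle, New glimpses on convex infinite optimization duality, *RACSAM* 109 (2015) 431–450.

[10] M.A. Goberna, M.A. López and M. Volle, Modified Lagrangian duality for the supremum of convex functions, *Pac. J. Optim.* 13 (2017) 501–514.

[11] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *Amer. J. Math.* 74 (1952) 168–186.

[12] A. Hantoute, A.Y. Kruger and M.A. López, Strong duality in infinite convex optimization, arXiv:2507.04217 (2025).

[13] J.L. Joly, Une famille de topologies et de convergences sur l'ensemble des fonctionnelles convexes, PhD Thesis, Grenoble, 1970.

[14] M. Moussaoui and M. Volle, Quasicontinuity and united functions in convex duality theory, *Comm. Appl. Nonlinear Anal.* 4 (1997) 73–89.

[15] P. Pérez-Aros and L. Thibault, Weak compactness of sublevel sets in complete locally convex spaces, *J. Convex Anal.* 26 (2019) 739–751.

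[16] V. Pták, Weak compactness in convex topological linear spaces, *Czechoslovak Math. J.* 4 (1954) 175–186.

[17] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] S. Simons, Maximinimax, minimax, and antiminimax theorems and a result of R.C. James, *Pacific J. Math.* 40 (1972) 709–718.

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
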